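# The minimax observation order of Gaussian energies in unlabeled mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(A)=\mathbb E|T(Z_1,\dots,Z_n)|^2$, where $T$ is $n$-linear and the $Z_l$ are independent centered Gaussians with covariance $A$. We observe an unlabeled sample from a mixture of $k\ge2$ Gaussians with unknown means, unknown and possibly singular covariances $A_i$, and unknown weights at least $\omega\in(0,1/k)$. No separation is assumed. We prove that the weighted list of energies $F(A_i)$ can be estimated to relative Wasserstein error $\varepsilon$, with probability $1-\delta$, from $O((n/\varepsilon)^{4k-2}\log(1/\delta))$ observations. The constant depends only on $k$ and $\omega$, and not on the dimension. For small $\varepsilon$ and $\delta$ this order is exact whenever $F$ is positive at some matrix of rank at most two. This covers the permanent and every nonzero homogeneous holomorphic energy. For mixtures of proper complex Gaussians with unknown means, and any holomorphic polynomial $f$ of degree at most $n$, we also estimate $\mathbb E|f(X)|^2$ to fixed accuracy and confidence from $n^{4k-2}$ observations up to logarithms. Computation is unrestricted.

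## 1 Introduction and main results

A Gaussian energy of high degree can be estimated without learning the covariance. For a homogeneous holomorphic $f$ of degree $n$ and one centered proper complex Gaussian, Schubr [1] proved that relative estimation of $\mathbb E|f(X)|^2$ takes order $n^2\varepsilon^{-2}\log(1/\delta)$ observations in every dimension. That argument rests on the Wishart law of the sample covariance.

If the observations come from several populations and carry no labels, the sample covariance describes the wrong matrix. For $f(z)=z_1z_2$, the covariances $e_1e_1^*$ and $e_2e_2^*$ have energy zero, while their average does not. Overlapping components cannot be clustered, and learning them takes a sample that grows with the dimension. We show that the energies can still be estimated in every dimension, and we determine the cost.

Fix $k\ge2$ and $0<\omega<1/k$. The letters $c,C$ denote positive constants depending only on $k$ and $\omega$, unless stated otherwise. Let $\mathcal M$ be the class of mixtures on $\mathbb R^d$ of the form

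$$P=\sum_{i=1}^k w_iG_i,\qquad G_i=\mathcal N(\mu_i,A_i),\qquad w_i\ge\omega,\quad A_i\succeq0 .$$

Components may coincide. For a known $n$-linear map $T$ from $(\mathbb R^d)^n$ to a Euclidean space, define the *energy*

$$F(A)=\mathbb E|T(Z_1,\dots,Z_n)|^2,\qquad Z_1,\dots,Z_n\ \text{independent }\mathcal N(0,A).\tag{1}$$

The maps $\operatorname{per}[z_1\cdots z_n]/\sqrt{n!}$ and $\det[z_1\cdots z_n]/\sqrt{n!}$ give $\operatorname{per}A$ and $\det A$. On $\mathbb C^d=\mathbb R^{2d}$, take $T$ to be $\sqrt{n!}$ times the symmetric multilinear form of a homogeneous holomorphic $f$. By Wick's formula, (1) is then the energy $F_f$ of [1], evaluated at the Hermitian covariance.

We measure relative error by $\rho(x,y)=|x-y|/(x+y)$, with $0/0=0$. This is a metric on $[0,\infty)$, equal to $\tanh(\frac12|\log(x/y)|)$ for $x,y>0$. For a cost $D$, write $W_D$ for the optimal transport cost. The target is the *energy profile*

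$$\mathcal E_P=\sum_i w_i\delta_{F(A_i)} .$$

Let $N_F(\varepsilon,\delta)$ be the least sample size at which some possibly randomized decision satisfies $W_\rho(\widehat{\mathcal E},\mathcal E_P)\le\varepsilon$ with probability at least $1-\delta$, for every $P\in\mathcal M$.

**Theorem 1.1** (Exact observation order)**.** *There is $\varepsilon_0=\varepsilon_0(k,\omega)\in(0,1/4]$ such that, for all $d,n\ge1$, all $T$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/8$,*

$$N_F(\varepsilon,\delta)\le C\,(n/\varepsilon)^{4k-2}\log(1/\delta).$$

*If $F(A_0)>0$ for some $A_0$ of rank at most two, then also*

$$N_F(\varepsilon,\delta)\ge c\,(n/\varepsilon)^{4k-2}\log(1/\delta).$$

*The lower bound already holds for centered mixtures whose covariances are multiples of $A_0$.*

Putting $k=1$ in this formula gives the order found in [1]. The next theorem concerns the expectation of $|f|^2$ itself. Its second part allows unknown means, which [1] leaves aside.

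**Theorem 1.2** (Expected holomorphic energy)**.** *Restrict $\mathcal M$ to mixtures of proper complex Gaussians, and take $\varepsilon,\delta$ as above. Let $N$ be the least sample size for estimating $\mathbb E_P|f(X)|^2$ within $\rho$-distance $\varepsilon$ with probability $1-\delta$.*

1. *If the components are centered and $f\neq0$ is holomorphic and homogeneous of degree $n$, then*
$$c\,n^{4k-2}\log(1/\delta)\le N\le C(n/\varepsilon)^{4k-2}\log(1/\delta).$$
2. *If the means are unknown and $f$ is any holomorphic polynomial of degree at most $n$, then*
$$N\le C(n/\varepsilon^2)^{4k-2}\log^C(n/\varepsilon)\log(1/\delta).$$

The proofs have two steps. First, an energy can be reconstructed from the projections of its component on a finite set of directions built from the data. Second, all those projections can be estimated together. There are exponentially many of them, so a union bound over univariate problems would lose a power of $n$. The next theorem avoids that loss.

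For univariate Gaussians with means $\mu,\mu'$ and variances $\theta,\theta'$, put

$$D=\frac{|\theta-\theta'|+(\mu-\mu')^2}{\theta+\theta'+(\mu-\mu')^2}\in[0,1].$$

Then $\rho(\theta,\theta')\le D$. If $D\le1/2$, the variances are within a factor three and

$$|\theta-\theta'|+(\mu-\mu')^2\le8D\min(\theta,\theta').\tag{2}$$

It follows that $D$ satisfies the triangle inequality up to a factor $24$. A subscript $u$ on a law denotes its image under $\langle u,\cdot\rangle$. Set $D_{\mathcal U}(G,G')=\max_{u\in\mathcal U}D(G_u,G'_u)$.

**Theorem 1.3** (Many projections)**.** *Let $\mathcal U\subset\mathbb R^d$ be finite and nonempty, and let $0<\Delta\le c$. From*

$$C\Delta^{-(4k-2)}+C\Delta^{-(4k-4)}\log^C(1/\Delta)\,\log(2|\mathcal U|)$$

*observations of any $P\in\mathcal M$, one can produce $P'=\sum_jw'_jG'_j\in\mathcal M$ such that, with probability at least $0.98$,*

$$W_{D_{\mathcal U}}\Big(\sum_iw_i\delta_{G_i},\sum_jw'_j\delta_{G'_j}\Big)\le C\Delta .$$

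### 1.1 Relation to earlier work

The exponent $4k-2$ for one-parameter mixtures is due to Heinrich and Kahn [2]; Wu and Yang [3] give a treatment by moments. Our lower bound places their moment-matching construction in the rank-one subexperiment of [1].

Kalai, Moitra and Valiant [4] and Moitra and Valiant [5] learn general mixtures through univariate projections. Lemma 3.1 refines the heat-flow count of sign changes in [4]. Hardt and Price [6] found the sharp univariate rate for two components. Location-scale rates on compact parameter sets are studied by Ho and Nguyen [7] and in [8]. We claim no priority for univariate exponents.

In high dimension, Doss, Wu, Yang and Zhou [9] obtain sharp rates for location mixtures, in which the dimension multiplies only a lower power of the inverse accuracy. Theorem 1.3 has the same additive shape, with unknown covariances and a logarithm in place of the dimension. Bui [10] treats an unknown common covariance, and Bakshi et al. [11] learn arbitrary mixtures robustly. These learning guarantees need samples that grow with $d$.

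In [6] a factor $\log d$ multiplies the full univariate rate, and a lower bound of that form is stated. As we understand it, that bound places independent univariate problems in the coordinates. A product of two-component mixtures is not a two-component mixture, so such a construction lies outside $\mathcal M$. In $\mathcal M$ all projections share their weights, and Proposition 3.3(c) uses this fact.

Searching over subsets of a sample in place of the missing labels is the sample-compression idea of Ashtiani et al. [12]. The contributions here are the dimension-free reconstruction of energies from projections, the transfer of information between projections, and the resulting exact order.

## 2 A uniform energy reconstruction

**Proposition 2.1.** *Let $0<\Delta\le c/n$. From at most $C\Delta^{-5}$ observations and independent randomization, one can construct a finite set $\mathcal U$ with $\log|\mathcal U|\le Cn\log(1/\Delta)$ and a function $\widehat F\ge0$ on Gaussian laws with the following property. With probability at least $0.98$, for every $i$ and every Gaussian $G$,*

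$$\rho\big(\widehat F(G),F(A_i)\big)\le2nD_{\mathcal U}(G_i,G)+3n\Delta .$$

*Proof.* Put $m=\lceil\Delta^{-4}\rceil$ and $M=\lceil2m/\omega^2\rceil$. From disjoint pairs of observations form differences $Y_{l,s}=(X-X')/\sqrt2$, arranged in blocks $l\le n$ with $s\le M$. If both observations come from $G_i$, say that $Y_{l,s}$ has type $i$. Its conditional law is then $\mathcal N(0,A_i)$. Also draw standard Gaussians $g_1,\dots,g_m$ in the target space of $T$.

Let $\mathcal U_l$ consist of the vectors that represent the linear forms

$$x\longmapsto\langle g_t,T(Y_{1,s_1},\dots,Y_{l-1,s_{l-1}},x,Y_{l+1,s_{l+1}},\dots,Y_{n,s_n})\rangle ,$$

over all choices of indices. This set has at most $M^n$ elements and does not depend on block $l$. Put $\mathcal U=\bigcup_l\mathcal U_l$.

A *selection* is a tuple $I=(I_1,\dots,I_n)$ of $m$-element subsets of $\{1,\dots,M\}$. Define

$$V_l(I,u)=\frac1m\sum_{s\in I_l}\langle u,Y_{l,s}\rangle^2,\qquad
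\Psi(I)=\frac1{m^{n+1}}\sum_{t\le m}\ \sum_{s\in I_1\times\dots\times I_n}\langle g_t,T(Y_{1,s_1},\dots,Y_{n,s_n})\rangle^2 .$$

If $G$ has covariance $B$, let $I(G)$ minimize $\max_l\max_{u\in\mathcal U_l}\rho(V_l(I,u),u^{\mathsf T}Bu)$. Set $\widehat F(G)=\Psi(I(G))$.

*The true selections are accurate.* Except with probability $kne^{-m/4}$, every block contains $m$ differences of every type. Condition on the labels, and let $I^i$ select the first $m$ of type $i$ in each block.

Given the other blocks and the $g_t$, the variable $V_l(I^i,u)$ has the law of $u^{\mathsf T}A_iu\cdot\chi^2_m/m$ for each $u\in\mathcal U_l$. Hence, except with probability $2knM^ne^{-m\Delta^2/8}$,

$$\rho\big(V_l(I^i,u),u^{\mathsf T}A_iu\big)\le\Delta\qquad\text{for all }i,\ l\text{ and }u\in\mathcal U_l.\tag{3}$$

The statistic $\Psi(I^i)$ is multilinear in $n+1$ independent sample second-moment matrices, is nonnegative on positive semidefinite arguments, and has mean $F(A_i)$. For one such matrix $V$ and any $Q\succeq0$,

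$$\mathbb E(\operatorname{tr}QV)^2\le(1+2/m)(\operatorname{tr}Q\,\mathbb EV)^2 .$$

Applying this to one argument at a time gives $\mathbb E\Psi(I^i)^2\le(1+2/m)^{n+1}F(A_i)^2$. By Chebyshev's inequality, $\rho(\Psi(I^i),F(A_i))\le\Delta$ for all $i$, except with probability $C\Delta$. If $F(A_i)=0$, then $\Psi(I^i)=0$ almost surely. The exceptional probabilities sum to at most $0.02$ when $c$ is small.

*Selections with the same projections give the same value.* Put $r=\Delta+D_{\mathcal U}(G_i,G)$. By (3) and the choice of $I(G)$,

$$\rho\big(V_l(I^i,u),V_l(I(G),u)\big)\le2r\qquad(u\in\mathcal U_l).$$

Pass from $I^i$ to $I(G)$ one block at a time. Whatever is selected in the other blocks, $\Psi$ is an average of the numbers $V_l(\cdot,u)$ over a list of elements of $\mathcal U_l$. The inequality $|x-y|\le2r(x+y)$ is preserved by averaging. Each step therefore changes $\Psi$ by at most $2r$ in the metric $\rho$. The total error is at most $2nr+\Delta$. □

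The selection $I(G)$ need not consist of observations from $G_i$. This is why no separation is required.

## 3 Univariate comparison

### 3.1 Sums of quadratic exponentials

Give $\mathbb R^2$ the metric defined by $\|(x,y)\|_*=\max(|x|,|y|^{1/2})$. An *exponent* is a real polynomial $q(t)=\xi t+\zeta t^2$, identified with $(\xi,\zeta)$. The substitution $t\mapsto t/\ell$ divides all distances between exponents by $\ell$. Write

$$J_j(\psi)=\max_{0\le i\le j}|\psi^{(i)}(0)| .$$

In this subsection $K$ is any positive integer.

**Lemma 3.1** (Order of vanishing)**.** *Let $\psi=\sum_{\alpha=1}^rp_\alpha e^{q_\alpha}$, with distinct exponents and real polynomials that are not all zero. Suppose $\deg p_\alpha\le2K_\alpha-2$, where the $K_\alpha$ are positive integers with sum $K$. Then $J_{2K-2}(\psi)>0$. If $r\ge2$ and every $p_\alpha(0)=0$, then $J_{2K-4}(\psi)>0$.*

*Proof.* One term dominates as $t\to\infty$, so $\psi\not\equiv0$. Multiplying by $e^{Bt^2}$, we may assume all $\zeta_\alpha>0$. Then

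$$\psi(t)=\int e^{ty}h(y)\,dy,\qquad h=\sum_\alpha p_\alpha(-\partial)\varphi_\alpha ,$$

where $\varphi_\alpha$ is the density of $\mathcal N(\xi_\alpha,2\zeta_\alpha)$. If $h$ has at most $j$ sign changes, some polynomial $p$ of degree at most $j$ has $\int ph>0$. Hence $J_j(\psi)>0$.

We count sign changes. Their number does not increase under pointwise limits or Gaussian convolution [13]. Omit the zero terms and perturb the variances to be distinct. If term $\alpha$ has the smallest variance, then

$$h=\big(h_1+p_\alpha(-\partial)\delta_{\xi_\alpha}\big)*\mathcal N(0,2\zeta_\alpha),$$

where $h_1$ is a sum of the same kind with one term fewer.

Let $e=\deg p_\alpha$. Delete $h_1$ on a short interval about $\xi_\alpha$, and replace the derivatives by finite differences supported there. This inserts at most $e+1$ consecutive signs into the sign sequence of $h_1$. Between two existing signs, the insertion adds an even number of changes, at most $e+2$. At an end it adds at most $e+1$, and in an empty sequence it creates at most $e$. Now shrink the interval and use induction.

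Each term adds at most $2K_\alpha$ changes, and the first adds at most $2K_\alpha-2$. The total is at most $2K-2$.

For the second assertion, apply the count to $\psi(t)/t$, whose polynomials have degree at most $2K_\alpha-3$. By the parity observation each term adds at most $2K_\alpha-2$, and the first adds at most $2K_\alpha-3$. Thus $\psi/t$ vanishes to order at most $2K-2r-1$. So $\psi$ vanishes to order at most $2K-2r\le2K-4$. □

In particular, a combination of $K$ Gaussian densities has at most $2K-2$ sign changes, as in [4]. From now on $J=J_{2K-2}$.

**Lemma 3.2** (Limits)**.** *Let $\psi_\nu=\sum_{a=1}^K\lambda_{\nu a}e^{q_{\nu a}}$ be nonzero functions with real coefficients and convergent exponents. Group the indices by their limits $q_1,\dots,q_r$, with group sizes $K_\alpha$ and partial sums $\psi_{\nu,\alpha}$. Along a subsequence,*

$$\psi_{\nu,\alpha}/J(\psi_\nu)\longrightarrow p_\alpha e^{q_\alpha}$$

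*locally uniformly on $\mathbb C$. The $p_\alpha$ are real polynomials, not all zero, with $\deg p_\alpha\le2K_\alpha-2$.*

*Proof.* The denominators are positive by Lemma 3.1. We use induction on $K$, the case $K=1$ being trivial.

Suppose $r\ge2$, and put $M_\nu=\max_\alpha J_{2K_\alpha-2}(\psi_{\nu,\alpha})$. The induction hypothesis gives the conclusion with $M_\nu$ as denominator. By Lemma 3.1, $J(\psi_\nu)/M_\nu$ then has a positive limit.

Suppose $r=1$. Multiplication by $e^{-q_{\nu1}}$ changes $J$ by bounded factors, so assume $q_{\nu1}=0$. Let $\ell_\nu\to0$ be the diameter of the exponents. If $\ell_\nu=0$ infinitely often, those functions are constant and we are done.

Otherwise the exponents of $\phi_\nu(t)=\psi_\nu(t/\ell_\nu)$ are bounded and have diameter one. The case $r\ge2$ applies to a subsequence of them. By Cauchy's estimate, all Taylor coefficients of $\phi_\nu$ are $O(J(\phi_\nu))$, uniformly. On a compact set, the terms of $\psi_\nu$ of degree above $2K-2$ therefore sum to $O(\ell_\nu^{2K-1}J(\phi_\nu))$. On the other hand, $J(\psi_\nu)\ge\ell_\nu^{2K-2}J(\phi_\nu)$. So a subsequence of $\psi_\nu/J(\psi_\nu)$ tends to a nonzero polynomial of degree at most $2K-2$. □

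**Proposition 3.3.** *Let $\psi=\sum_{a=1}^K\lambda_ae^{q_a}$ with real coefficients and $\|q_a\|_*\le B$. The constants below depend only on $K$ and $B$, and in (c) also on $\ell_0$.*

*(a) If $I$ is either of the segments $[-1,1]$ and $[-\mathrm i,\mathrm i]$, then $J(\psi)\le C\sup_I|\psi|$.*

*(b) Suppose $\|q_a-q_b\|_*\ge\gamma$ for $a\in S$ and $b\notin S$, where $0<\gamma\le1$. Then*

$$\Big|\sum_{a\in S}\lambda_a\Big|\le C\gamma^{-(2K-2)}J(\psi).$$

*If the exponents have diameter $\ell>0$, the same sum is at most $C\gamma^{-(2K-4)}\ell^{-2}J(\psi)$.*

*(c) For each $\ell_0>0$ there is $\kappa>0$ with the following property. Let $\psi^0=\sum_a\lambda_ae^{q^0_a}$ have the same coefficients as $\psi$. If the $q^0_a$ have diameter at least $\ell_0$ and $\|q_a-q_a^0\|_*\le\kappa$ for all $a$, then*

$$J(\psi)\le C\big(J_{2K-4}(\psi)+J(\psi^0)\big).$$

*Proof.* (a) Otherwise Lemma 3.2 would produce a nonzero entire function that vanishes on $I$.

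(b) The assertions are immediate if $S$ or its complement is empty. Otherwise $\ell\ge\gamma$, so the second bound implies the first. We use induction on $K$. As before, assume $q_1=0$ and put $\phi(t)=\psi(t/\ell)$. Then $J(\phi)\le C\ell^{-(2K-2)}J(\psi)$.

The exponents of $\phi$ have diameter one, so they split into two nonempty groups at distance at least $1/K$. The two partial sums satisfy $J(\phi_1)+J(\phi_2)\le CJ(\phi)$. Indeed, a sequence violating this would contradict Lemma 3.2, because its limiting groups refine the split. (If $\phi\equiv0$, both partial sums vanish.)

Each partial sum has at most $K-1$ terms. The first bound, applied to each with separation $\gamma/\ell$, gives $|\sum_S\lambda_a|\le C(\ell/\gamma)^{2K-4}J(\phi)$. This is the second bound.

(c) Otherwise there are sequences with $\kappa\to0$, $J(\psi_\nu)=1$ and $J_{2K-4}(\psi_\nu)+J(\psi^0_\nu)\to0$. Along a subsequence, both families of exponents converge to the same limits, and these form at least two groups.

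Lemma 3.2 applied to $\psi_\nu^0$ gives $\psi^0_{\nu,\alpha}(0)\to0$ for each group. This also holds if $\psi^0_\nu\equiv0$. The coefficients are shared, so $\psi_{\nu,\alpha}(0)=\psi^0_{\nu,\alpha}(0)$. Lemma 3.2 applied to $\psi_\nu$ now gives a nonzero limit with every $p_\alpha(0)=0$ and $J_{2K-4}=0$. This contradicts Lemma 3.1. □

Part (c) says that, once one projection has been measured accurately, the two highest moments of nearby projections need not be measured.

### 3.2 Two close mixtures

From now on $K=2k$. Given two mixtures $P,P'$, number their components together from $1$ to $K$. Let $\sigma_a$ be the weights, taken with a minus sign for $P'$, and put $\sigma(S)=\sum_{a\in S}\sigma_a$.

For univariate mixtures with parameters $(\mu_a,\theta_a)$, let $s$ be the $\|\cdot\|_*$-diameter of all $K$ parameters. Let $s(P)$ be the diameter for $P$ alone. Put

$$\psi(t)=\sum_{a=1}^K\sigma_a\exp\big((\mu_a-\mu_1)t+(\theta_a-\theta_1)t^2/2\big).\tag{4}$$

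**Lemma 3.4.** *Let $P,P'\in\mathcal M$ be univariate, with Kolmogorov distance at most $\eta\le c$. The constants may also depend on $B$.*

*(i) Every $\theta_a$, as well as $s^2$ and $\operatorname{Var}P'$, is at most $C\operatorname{Var}P$.*

*(ii) If $\operatorname{Var}P\le B$, then $J(\psi)\le C\eta$ and $s\le C\big(s(P)+\eta^{1/(2k)}\big)$.*

*(iii) Suppose that $s\ge1/B$ and that $\theta_a\le B$ for $a\in S$. Suppose also that the parameters in $S$ are at distance at least $\gamma\in(0,1]$ from all the others. Then*

$$|\sigma(S)|\le C\eta\log^{4K}(1/\eta)\,\gamma^{-(2K-4)} .$$

*Proof.* (i) By Chebyshev's inequality, $P$ gives mass at least $1-\omega/8$ to a closed interval of length $C\sqrt{\operatorname{Var}P}$. If $\eta\le\omega/8$, every component of either mixture gives this interval mass at least $5/8$. Its mean therefore lies in the interval, and its standard deviation is at most the length.

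(ii) Let $h$ be the density of $(P-P')*\mathcal N(0,1)$. Both $h$ and its primitive are bounded by $\eta$. Since $h$ has at most $2K-2$ sign changes, $\|h\|_1\le C\eta$. Thus

$$|\psi(\mathrm ix)|=e^{(1+\theta_1)x^2/2}|\hat h(x)|\le C\eta\qquad(|x|\le1).$$

Proposition 3.3(a) gives $J(\psi)\le C\eta$.

Next, there is $c>0$ such that $s>0$ and $s(P)\le cs$ imply $J_{2k}(\psi(\cdot/s))\ge c$. If not, pass to a limit of the weights and rescaled exponents. In the limit the exponents of $P$ coincide, and some exponent of $P'$, with weight at least $\omega$, differs from them. The limit is a nonzero sum of at most $k+1$ exponentials with $J_{2k}=0$, contrary to Lemma 3.1. Hence either $s\le Cs(P)$ or $s^{2k}\le C\eta$.

(iii) We may assume $S\ne\emptyset$. Put $\Lambda=\log(1/\eta)$, and let $h_S$ be the part of $h$ that comes from $S$. For fixed $y$,

$$h(y+t/\Lambda)=\sum_a\lambda_ae^{\xi_at+\zeta_at^2},\qquad
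\xi_a=\frac{\mu_a-y}{\Lambda(1+\theta_a)},\qquad\zeta_a=-\frac1{2\Lambda^2(1+\theta_a)},$$

and $\sum_S\lambda_a=h_S(y)$. A term with $|\xi_a|>1$ is at most $e^{-(\Lambda-1)^2/2}\le\eta$ on $[-1,1]$. Discard all such terms.

Consider retained indices $a\in S$ and $b$ whose exponents are at distance $e\le c\Lambda^{-2}$. Inverting the displayed formulas gives $|\theta_a-\theta_b|\le C\Lambda^2e^2$ and $|\mu_a-\mu_b|\le C\Lambda e$. Consequently the retained exponents are separated by $c\gamma\Lambda^{-2}$ across $S$. If nothing was discarded, their diameter is also at least $c\Lambda^{-2}$.

Apply Proposition 3.3(a) and (b) to the retained sum. Use the first bound in (b), with at most $K-1$ terms, if something was discarded. Use the second bound otherwise. In both cases

$$|h_S(y)|\le C\eta\Lambda^{4K-4}\gamma^{-(2K-4)} .$$

Outside a set of length $2K\Lambda$, the integral of $|h_S|$ is at most $Ce^{-c\Lambda^2}\le\eta$. Since $\sigma(S)=\int h_S$, the result follows. □

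## 4 Estimating many projections

*Proof of Theorem 1.3.* Put

$$\eta_0=\Delta^{K-1},\qquad\eta_1=\Delta^{K-2}\log^{-4K}(1/\Delta).$$

Call a vector *admissible* if it is a linear combination of at most $k^2+2$ members of $\mathcal U$.

**The estimator.** Take a first sample of size $C\eta_1^{-2}\log(2|\mathcal U|)$. Let $\mathcal C$ consist of the mixtures in $\mathcal M$ that are within Kolmogorov distance $\eta_1$ of the empirical law in every admissible direction. The half-spaces involved form at most $|\mathcal U|^{k^2+2}$ classes, each of VC dimension at most $k^2+3$. The VC and bounded-difference inequalities give $P\in\mathcal C$ with probability at least $0.99$.

Choose a pilot $\widetilde P\in\mathcal C$. Discard each $u\in\mathcal U$ with $\operatorname{Var}\widetilde P_u=0$, and rescale the others so that $\operatorname{Var}\widetilde P_u=1$. If none remain, return the pilot. Otherwise let

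$$\mathcal W=\{u\pm u':u,u'\in\mathcal U\},$$

and choose $v_0\in\mathcal W$ to maximize $s(\widetilde P_v)$.

Take a second sample of size $C\eta_0^{-2}$. Return any $P'\in\mathcal C$ that is within Kolmogorov distance $\eta_0$ of the new empirical law in the single direction $v_0$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $P$ meets all the requirements with probability at least $0.98$. We work on this event.

If a required choice does not exist, return a fixed mixture. All constraints are definable in the o-minimal structure generated by the normal distribution function [14], so the choices can be made Borel measurable.

**The direction $v_0$ has nearly maximal spread.** By Lemma 3.4(i), all components of $P$ and $P'$ project to the same point mass in a discarded direction. Rescaling does not change $D_{\mathcal U}$. For the remaining directions, $c\le\operatorname{Var}P_u\le C$.

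Let $(\mu_a,A_a)$, $a\le K$, be the components of $P$ and $P'$. Let $s(v)$ be their joint diameter in direction $v$, and put $\beta=\max_{v\in\mathcal W}s(v)$. Since $k\ge2$, we have $\eta_1^{1/(2k)}\le\sqrt\Delta$. Apply Lemma 3.4(ii) to the pairs $(P,P')$, $(\widetilde P,P)$ and $(P,\widetilde P)$. With the choice of $v_0$, this gives

$$\beta\le C\big(s(v_0)+\sqrt\Delta\big).\tag{5}$$

By polarization,

$$|\langle u,\mu_a-\mu_b\rangle|\le\beta,\qquad|u^{\mathsf T}(A_a-A_b)u'|\le\beta^2\qquad(u,u'\in\mathcal U).\tag{6}$$

In particular $\operatorname{Var}P_u\le u^{\mathsf T}A_au+2\beta^2$ for every $a$. We can therefore fix a constant $\beta_0\in(0,1]$ such that

$$\beta\le\beta_0\quad\Longrightarrow\quad u^{\mathsf T}A_au\ge c\ \text{ for all }a\text{ and }u\in\mathcal U.\tag{7}$$

**Reduction to one cluster.** It suffices to prove

$$g\,|\sigma(S)|\le C\Delta\tag{8}$$

for each nonempty proper set $S$ of components with $D_{\mathcal U}$-diameter at most $1/2$. Here $g$ is the $D_{\mathcal U}$-distance from $S$ to its complement.

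To see this, note that on $K$ points the shortest-path metric generated by $D_{\mathcal U}$ is within a constant factor of $D_{\mathcal U}$. Start from singletons, and merge the two nearest clusters as long as their distance is below a small constant. Every cluster then has diameter at most $1/2$.

When $S$ is merged, move its net mass to a representative of the other cluster. This costs at most $Cg|\sigma(S)|$. If several clusters remain at the end, each has $g\ge c$, and moving its net mass to a common point also costs at most $Cg|\sigma(S)|$. The total signed mass is zero, so these moves bound the transport cost.

Since $|\sigma(S)|\le1$, (8) follows if either $g\le C\Delta$ or

$$|\sigma(S)|\le C(\Delta/g)^{K-2}.\tag{9}$$

Fix $S$ with $g>0$. There are at most $k^2$ pairs $j=(a,b)$ with $a\in S$ and $b\notin S$. For each pair, take a member of $\mathcal U$ that attains $D_{\mathcal U}$. Scale it to a vector $u_j$ for which the denominator of $D$ equals one. Then

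$$|u_j^{\mathsf T}(A_a-A_b)u_j|+\langle u_j,\mu_a-\mu_b\rangle^2\ge g.\tag{10}$$

Also $u_j^{\mathsf T}A_{a'}u_j\le3$ for every $a'\in S$.

We use one elementary fact. Given a bounded number of polynomials of degree at most two on a cube of bounded dimension, there is a point at which each has absolute value at least $c$ times its largest coefficient. Indeed, after normalization their product has supremum bounded below, by compactness.

**Large spread.** Suppose $\beta>\beta_0$. Choose $v_*\in\mathcal W$ with $s(v_*)=\beta$, and consider the admissible vectors

$$v=v_*+\sum_jt_ju_j,\qquad t_j\in[0,1].$$

Differences of projected means and variances are polynomials in $(t_j)$ of degree at most two. By (10) and the elementary fact, some such $v$ has $s(v)\ge c$ and separates the parameters in $S$ from the others by $c\sqrt g$. The variances in $S$ are at most $C$. Lemma 3.4(iii) and the choice of $\eta_1$ give (9).

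**Small spread.** Suppose $\beta\le\beta_0$. By (7), the $u_j$ are bounded multiples of members of $\mathcal U$. So (6) and (10) give $g\le C\beta^2$. We may therefore assume that $\beta$ exceeds a large constant multiple of $\sqrt\Delta$. Then $s(v_0)\ge c\beta$ by (5).

Let $\psi_v$ be the function (4) for the projections on $v$. Consider the admissible vectors

$$v=v_0+\tau\sum_jt_ju_j,\qquad t_j\in[0,1].$$

The exponents of $\psi_{v_0}(\cdot/\beta)$ are bounded and have diameter at least $c$. By (6), those of $\psi_v(\cdot/\beta)$ are within $C\sqrt\tau$ of them. Fix a constant $\tau$ so small that Proposition 3.3(c) applies and the diameter stays bounded below.

By (10) and the elementary fact, choose $(t_j)$ so that the exponents of $\psi_v(\cdot/\beta)$ are separated across $S$ by $\gamma=c\sqrt g/\beta\le1$. Lemma 3.4(ii) gives $J(\psi_v)\le C\eta_1$ and $J(\psi_{v_0})\le C\eta_0$. The two functions have the same coefficients $\sigma_a$. Proposition 3.3(c) and $\beta^2\ge\Delta$ now yield

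$$J\big(\psi_v(\cdot/\beta)\big)\le C\big(\eta_1\beta^{-(2K-4)}+\eta_0\beta^{-(2K-2)}\big)\le C\Delta^{K-2}\beta^{-(2K-4)} .$$

The second bound of Proposition 3.3(b) multiplies this by $C(\beta^2/g)^{K-2}$. This proves (9). □

## 5 Minimax observation order

### 5.1 Upper bound

*Proof of the upper bound in Theorem 1.1.* Put $\Delta=c\varepsilon/n$. Construct $\mathcal U$ and $\widehat F$ by Proposition 2.1. Apply Theorem 1.3 to this set with new observations, and return

$$\widehat{\mathcal E}=\sum_jw'_j\,\delta_{\widehat F(G'_j)} .$$

Integrate the inequality of Proposition 2.1 against an optimal coupling. With probability at least $0.96$,

$$W_\rho(\widehat{\mathcal E},\mathcal E_P)\le Cn\Delta\le\varepsilon/3 .$$

Since $n\le1/\Delta$ and $k\ge2$, the number of observations is at most

$$C\Delta^{-5}+C\Delta^{-(4k-2)}+C\Delta^{-(4k-3)}\log^C(1/\Delta)\le C\Delta^{-(4k-2)} .$$

Repeat on $C\log(1/\delta)$ independent batches. By Hoeffding's inequality, with probability $1-\delta$ more than half of the outputs are within $\varepsilon/3$ of $\mathcal E_P$. Return an output that is within $2\varepsilon/3$ of more than half of them. It is within $\varepsilon$ of $\mathcal E_P$. □

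### 5.2 A scalar lower bound

*Completion of Theorem 1.1.* Let $\nu_0$ be uniform on $k$ distinct points of $(-1,1)$. The map from the $k$ locations and $k-1$ free weights to the first $2k-1$ moments has nonsingular Jacobian there, by the confluent Vandermonde determinant. Since $\omega<1/k$, there is a nearby $\nu_1\ne\nu_0$ with $k$ atoms in $(-1,1)$, weights at least $\omega$, and the same first $2k-2$ moments.

For $0<h\le1/(8n)$, put

$$P_j=\int\mathcal N(0,e^{hx}A_0)\,d\nu_j(x),\qquad j=0,1.$$

On the range of $A_0$ we may assume that $A_0$ is the identity, in dimension at most two. For $|z|\le1/8$, the density $p_z$ of $\mathcal N(0,e^zI)$ satisfies

$$|\partial_z^{2k-1}p_z(y)|\le C(1+|y|^2)^{2k-1}\exp(-e^{-1/8}|y|^2/2),\qquad p_z(y)\ge c\exp(-e^{1/8}|y|^2/2).$$

The Taylor terms of degree at most $2k-2$ cancel in $P_0-P_1$. As $2e^{-1/8}>e^{1/8}$,

$$\mathrm{KL}(P_0\|P_1)\le\chi^2(P_0\|P_1)\le Ch^{4k-2}.$$

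By data processing, a test with both error probabilities at most $\delta\le1/8$ needs

$$N\ge c\,h^{-(4k-2)}\log(1/\delta).\tag{11}$$

The component energies are $F(A_0)e^{nhx}$. The two profiles are therefore at $W_\rho$-distance at least $nhW_1(\nu_0,\nu_1)/4$, where $W_1$ is the usual Wasserstein distance. Take $nh=9\varepsilon/W_1(\nu_0,\nu_1)$, which is allowed when $\varepsilon_0$ is small. The distance then exceeds $2\varepsilon$, so a successful estimator provides a test, and (11) is the required bound. □

### 5.3 Permanents and total energy

Suppose that two profiles have atoms $x_i$ and $y_j$, weights at least $\omega$, and $W_\rho$-distance at most $\omega\varepsilon$. Every atom of either profile is then within $\rho$-distance $\varepsilon$ of an atom of the other. Their means $\bar x,\bar y$ satisfy

$$\rho(\bar x,\bar y)\le\varepsilon,\tag{12}$$

because $|x_i-y_j|=\rho(x_i,y_j)(x_i+y_j)\le\rho(x_i,y_j)(\bar x+\bar y)/\omega$.

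*Proof of Theorem 1.2(1).* For centered proper components, $\mathbb E_P|f(X)|^2$ is the mean of the energy profile. The upper bound follows from Section 5.1 and (12).

For the lower bound, choose $u$ with $f(u)\ne0$. The law $\mathcal{CN}(0,uu^*)$ has real rank two and positive energy. Since $\nu_0\ne\nu_1$, there is a fixed $z\in(0,1/8]$ with $\int e^{zx}d\nu_0\ne\int e^{zx}d\nu_1$. For $h=z/n$, the two expected energies are at a fixed positive $\rho$-distance. Decrease $\varepsilon_0$ if necessary and apply (11). □

**Corollary 5.1.** *Consider mixtures in $\mathcal M$ on $\mathbb R^n$ or $\mathbb C^n$, using Hermitian covariances in the complex case. For $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$, estimating the profile of the permanents of the component covariances takes $\Theta((n/\varepsilon)^{4k-2}\log(1/\delta))$ observations.*

*Proof.* The all-ones covariance has positive permanent and real rank at most two. Apply Theorem 1.1. □

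## 6 Noncentral energies

*Proof of Theorem 1.2(2).* We modify the reconstruction of Section 2. Put $\Delta=c\varepsilon^2/n$ and $L=\lceil\Delta^{-2}\rceil$.

**A multi-affine representation.** Let $U(y_1,\dots,y_L)$ be the polar form of $f$. It is symmetric, is affine in each argument, and satisfies $U(x,\dots,x)=f(x)$. Write $f(\mu+z)=\sum_{j\le n}f_j(z)$, with $f_j$ homogeneous of degree $j$ and with symmetric multilinear form $\tilde f_j$. Then

$$U(\mu+z_1,\dots,\mu+z_L)=\sum_{j\le n}\binom Lj^{-1}\sum_{|S|=j}\tilde f_j\big((z_l)_{l\in S}\big).$$

Let the $y_l$ be independent $\mathcal{CN}(\mu,LH)$, and let $Z\sim\mathcal{CN}(0,H)$. Orthogonality and Wick's formula give

$$\mathbb E|U|^2=\sum_{j\le n}\mathbb E|f_j(Z)|^2\prod_{i<j}(1-i/L)^{-1}.$$

By properness, $\sum_j\mathbb E|f_j(Z)|^2=\mathbb E|f(\mu+Z)|^2$. Thus $\mathbb E|U|^2$ is within a factor $e^{n^2/L}$ of $\mathbb E|f(\mu+Z)|^2$.

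**Selections.** Let $m=\lceil C\Delta^{-4}\log(1/\Delta)\rceil$ and $M=\lceil2m/\omega^3\rceil$. Take $L$ blocks, each with $M$ triples of observations. A triple $(X,X',X'')$ supplies the two points

$$X\pm\sqrt{(L-1)/2}\,(X'-X'').$$

If the whole triple comes from $G_i$, each point is Gaussian with the mean of $G_i$ and $L$ times its covariance. A selection of $m$ triples from each block gives empirical laws $\pi_1,\dots,\pi_L$ and the value $\Psi=\int|U|^2\,d\pi_1\cdots d\pi_L$.

Fix all arguments of $U$ except the $l$th at points from their own blocks. Let $\mathcal U_l$ consist of the real and imaginary parts of the linear part in the $l$th argument, over all such choices. The union $\mathcal U$ has $\log|\mathcal U|\le CL\log(1/\Delta)$.

Let $\pi_l[u]$ be the univariate Gaussian with the mean of $(\pi_l)_u$ and $1/L$ times its variance. Define $\widehat F(G)$ as the value of a selection that minimizes $\max_l\max_{u\in\mathcal U_l}D(\pi_l[u],G_u)$.

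As in Proposition 2.1, with high probability each $G_i$ has a true selection. If $(G_i)_u=\mathcal N(\mu,\theta)$, the Gaussian $\pi_l[u]$ for that selection has mean distributed as $\mathcal N(\mu,\theta/m)$. Its variance is distributed as $\theta(\chi^2_{m-1}+(L-1)\chi^2_m)/(mL)$. Therefore all the discrepancies $D(\pi_l[u],(G_i)_u)$ are at most $\Delta$, except with probability $CL|\mathcal U|e^{-cm\Delta^2}$.

If $Q$ is a sum of squares of affine functions of a Gaussian, Minkowski's inequality gives $\mathbb EQ^2\le3(\mathbb EQ)^2$. Applying this one block at a time, the value of a true selection has relative variance at most $(1+2/m)^L-1\le C\Delta^2$. With probability at least $0.98$, the discrepancy bounds hold and, for every $i$, this value is within $\rho$-distance $C\sqrt{n\Delta}$ of $\mathbb E_{G_i}|f|^2$.

**Interpolation.** Let $(\pi_l)$ be the true selection for $G_i$, and let $(\pi'_l)$ be the selection chosen for $G$. For $u\in\mathcal U_l$,

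$$D(\pi_l[u],\pi'_l[u])\le r:=C\big(\Delta+D_{\mathcal U}(G_i,G)\big).$$

Suppose first that $nr\le1/2$. Put $\pi_l^t=(1-t)\pi_l+t\pi'_l$, and let $\Psi(t)$ be the integral of $|U|^2$ against $\prod_l\pi^t_l$.

Under this product law, let $a_l$ and $V_l$ be the conditional mean and variance of $U$ given all arguments except the $l$th. Apply (2) to the real and imaginary parts. Replacing $\pi_l$ by $\pi_l'$ changes the conditional variance by at most $8rV_l$, and the conditional mean by at most $\sqrt{8rV_l/L}$. Hence

$$|\Psi'(t)|\le\sum_{l=1}^L\mathbb E\Big[16rV_l+2|a_l|\sqrt{8rV_l/L}\Big].$$

The function $U$ is a sum of functions of at most $n$ arguments each. Its Hoeffding decomposition therefore gives $\sum_l\mathbb EV_l\le n\Psi(t)$. Also $\mathbb E|a_l|^2\le\Psi(t)$. By Cauchy–Schwarz, $|\Psi'|\le C\sqrt{nr}\,\Psi$. It follows that

$$\rho\big(\widehat F(G),\mathbb E_{G_i}|f|^2\big)\le C\sqrt{n\big(\Delta+D_{\mathcal U}(G_i,G)\big)} .$$

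This bound is trivial when $nr>1/2$, since $\rho\le1$.

Apply Theorem 1.3 with new observations. By Jensen's inequality, $\sum_jw'_j\delta_{\widehat F(G'_j)}$ is within $W_\rho$-distance $C\sqrt{n\Delta}\le\omega\varepsilon/3$ of the profile of the numbers $\mathbb E_{G_i}|f|^2$. The blocks use $C\Delta^{-6}\log(1/\Delta)$ observations, and Theorem 1.3 uses $C\Delta^{-(4k-2)}\log^C(1/\Delta)$. Amplify the confidence as in Section 5.1 and apply (12). □

## 7 Interpretation and scope

For one Gaussian, [1] shows that a single unknown scale is as hard as an arbitrary unknown covariance. Theorem 1.1 shows that this persists for mixtures, up to constants, for every energy satisfying its rank condition. Dimension, unknown means and singular covariances add nothing to the order set by $k$ nearly equal scales. Each further component multiplies that order by $(n/\varepsilon)^4$.

A lower bound on the weights is necessary in Theorem 1.2, since an unobserved light component can carry almost all the energy. Our lower bound uses unknown weights, which is why we require $\omega<1/k$. It does not apply to determinants of order above two, although the upper bound does.

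Theorem 1.1 concerns the energies of the component covariances, so the means are nuisance parameters there. Theorem 1.2 determines the power of $n$ for the expected energy, up to logarithms when the means are unknown. It does not determine the dependence on $\varepsilon$, and it assumes proper components. Expectations of general nonnegative polynomials of real Gaussians are not covered.

The constants in Section 3 come from compactness and are not explicit. The estimators use exhaustive search, and no bound on running time is claimed.
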